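# A phase transition for EM-based cross-validation in the functional Cox model with interval-censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a functional Cox model is fitted to interval-censored data by a penalized EM algorithm, the M-step suggests an inexpensive approximation to leave-one-out cross-validation. We ask whether this approximation selects a good penalty. We assume bounded, time-independent covariates with bounded leverage and eigenvalues of order $j^{-b}$, $b\ge3$. Examinations are separated and fall on each end of the study window with positive probability, and the candidate penalties form a grid with effective dimensions polynomially below $n^{1/2}$. If the spectrum is regular and quadratic forms in the covariates concentrate, as they do for independent scores, the answer depends on one explicit number $\rho$. For $\rho>(b+1)/(2b)$, the selected estimator is within a constant factor of the best on the grid. For $\rho<(b+1)/(2b)$, and a grid extending below the minimax penalty, the rule asymptotically selects the smallest penalty offered. The second case occurs whenever at least 80% of subjects have the event by their last examination. A criterion based on observed residuals, of comparable cost, is asymptotically loss-efficient in both cases, despite the cube-root convergence of the estimated baseline hazard.

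## 1 Introduction

In many cohort studies, disease onset is located only between two clinic visits, while the predictors include curves extracted from images. Xu and Sang (2026) analyse such data with a functional Cox model. They penalize the roughness of the coefficient function, leave the baseline hazard unrestricted, and compute the estimator by extending the EM algorithm of Zeng et al. (2016). Refitting the model $n$ times is expensive, so they choose the penalty by approximating each leave-one-out fit with one step on the EM working loglikelihood. Their theory concerns deterministic penalties and does not cover this choice.

Efficient estimation of a finite-dimensional coefficient under interval censoring goes back to Huang (1996); see also Murphy and van der Vaart (2000). For models with an additional smooth component, Ma and Kosorok (2005) and Xu and Sang (2026) give cube-root rates, and Lou et al. (2026) study sieves of deterministic size. Faster, minimax rates for the coefficient function are known under right censoring (Qu et al., 2016). On the tuning side, Li (1986) proved loss efficiency of $C_L$ and generalized cross-validation for ridge regression, and Rahnama Rad and Maleki (2020) justified one-step approximations that use the observed Hessian. Case deletion through the EM working loglikelihood was proposed as a diagnostic by Zhu et al. (2001). Birgé and Massart (2007) discovered that model selection breaks down abruptly below a *minimal penalty*, which Arlot and Bach (2009) identified for linear smoothers in Gaussian regression.

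We know of no analysis of the EM approximation as a selection rule, and of no optimality theorem for a data-driven penalty in an interval-censored Cox model. There are two difficulties. First, the approximation differs from a Newton step on the observed likelihood in both its Hessian and its gradient. Second, the step-function baseline contributes a term of order $n^{-2/3}$ to the average loglikelihood, which exceeds the differences between good penalties. Even the cubic remainder of a direct Taylor expansion is not evidently negligible.

In this article we expand the criterion with an error smaller than the risk, under the design and spectral conditions of Section 4.2. The approximation counts only a fraction $\rho<1$ of the degrees of freedom, and we compute $\rho$. Comparison with the minimal penalty, an idea we take from Arlot and Bach (2009), then gives a sharp threshold. Our main finding is that, under these conditions, the rule is on the wrong side of the threshold whenever the event probability is at least $4/5$, whatever the examination schedule, baseline hazard or kernel. We also give a corrected criterion that is asymptotically as good as the best penalty on the grid. When the grid contains a penalty of the minimax order, it attains the rate known for right-censored data.

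Sections 2 and 3 describe the model and the criteria, Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Supplementary Material at the end.

## 2 Data, Model and Likelihood

Given a vector $X\in\mathbb R^p$ and a curve $Z$ on $\mathcal S$, the event time $T$ has cumulative hazard
$$\Lambda(t)\exp\Big(\alpha^\top X+\int_{\mathcal S}\beta Z\Big).$$
The function $\beta$ lies in a reproducing kernel Hilbert space $\mathcal H$. Its penalty $J(\beta)$ is its squared distance from a finite-dimensional subspace.

Put $\theta=(\alpha,\beta)\in\mathbb H=\mathbb R^p\times\mathcal H$. The linear predictor is $\eta_\theta=\langle\theta,W\rangle$ for a random element $W$ of $\mathbb H$. Also $J(\beta)=\|\Pi\theta\|^2$ for an orthogonal projection $\Pi$ with finite-dimensional kernel. For any operator $A$ we write $A_\gamma=A+2\gamma\Pi$.

The examination times $U_1<\dots<U_M$, and their number, are independent of $T$ given $W$. With $U_0=0$ and $U_{M+1}=\infty$, let $(L,R]$ be the interval between examinations that contains $T$. Let $R^*=R$ if $R<\infty$, and $R^*=L$ otherwise. One subject has loglikelihood
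$$l(\theta,\Lambda)=\log\big[\exp\{-\Lambda(L)e^{\eta_\theta}\}-\exp\{-\Lambda(R)e^{\eta_\theta}\}\big],\qquad\Lambda(\infty)=\infty .$$
We observe $n$ independent subjects, with empirical measure $\mathbb P_n$ and law $P$. The true parameter is $(\theta_0,\Lambda_0)$, and $\eta_0=\eta_{\theta_0}$.

## 3 Estimation Procedure

### 3.1 Penalized Estimator

Let $(\hat\theta_\gamma,\hat\Lambda_\gamma)$ maximize $\mathbb P_nl(\theta,\Lambda)-\gamma\|\Pi\theta\|^2$ over $\theta\in\mathbb H$ and step functions $\Lambda$. The jumps $\hat\lambda_k\ge0$ are placed at the distinct positive finite values $t_1<t_2<\cdots$ of the $L_i$ and $R_i$. We often drop the index $\gamma$.

Write $\hat\eta_i=\langle\hat\theta,W_i\rangle$ and $\hat D_i=\{\hat\Lambda(R_i)-\hat\Lambda(L_i)\}e^{\hat\eta_i}$. Define
$$\hat P_{ik}=\frac{1(L_i<t_k\le R_i<\infty)\hat\lambda_ke^{\hat\eta_i}}{1-e^{-\hat D_i}},\qquad r_{ik}=1(R_i^*\ge t_k)e^{\hat\eta_i},\qquad \bar W_k=\frac{\sum_ir_{ik}W_i}{\sum_ir_{ik}} .$$
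The $\hat P_{ik}$ are the E-step means of the latent Poisson counts. Differentiation gives
$$\lambda_k\,\partial l_i/\partial\lambda_k=\hat P_{ik}-\hat\lambda_kr_{ik}\tag{1}$$
at the estimator, so $\sum_i\hat P_{ik}=\hat\lambda_k\sum_ir_{ik}$. The negative Hessian of the working loglikelihood is therefore
$$\tilde I=n^{-1}\sum_{i,k}\hat\lambda_kr_{ik}(W_i-\bar W_k)\otimes(W_i-\bar W_k).$$

### 3.2 Tuning Parameter Selection

Define
$$\Xi_i=\sum_k\hat P_{ik}(W_i-\bar W_k),\qquad \Sigma_i=\sum_k(\hat P_{ik}-\hat\lambda_kr_{ik})(W_i-\bar W_k).$$
In coordinate-free form, the approximations of Xu and Sang (2026, Section 3.3) are $\hat\theta^{(-i)}=\hat\theta+\delta_i$ and $\hat\lambda_k^{(-i)}$, where
$$\delta_i=-n^{-1}\tilde I_\gamma^{-1}\Xi_i,\qquad \hat\lambda_k^{(-i)}=\hat\lambda_k\big(1-\langle\bar W_k,\delta_i\rangle\big)-\frac{\hat P_{ik}-\hat\lambda_kr_{ik}}{\sum_jr_{jk}}.\tag{2}$$
Their rule minimizes
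$$\mathrm{ACV}(\gamma)=-n^{-1}\sum_il_i(\hat\theta^{(-i)},\hat\Lambda^{(-i)}).$$

The vector $\Xi_i$ ignores the removal of subject $i$ from the risk sets. To separate this omission from the use of the working Hessian, we also study $\mathrm{ACV}'$, obtained by putting $\Sigma_i$ in place of $\Xi_i$ in (2).

Our proposal is an Akaike-type criterion (compare Stone, 1977). With residuals $\hat s_i=\sum_k(\hat P_{ik}-\hat\lambda_kr_{ik})$, let
$$\hat C=n^{-1}\sum_i\hat s_i^2\,W_i\otimes W_i,\qquad \mathrm{AIC}(\gamma)=-\mathbb P_nl(\hat\theta,\hat\Lambda)+n^{-1}\operatorname{tr}(\hat C_\gamma^{-1}\hat C).$$
This needs one matrix inversion of the same size as in (2). It assigns no degrees of freedom to the baseline hazard.

## 4 Theoretical Results

### 4.1 Score and Information Operators

Let $D=\{\Lambda_0(R)-\Lambda_0(L)\}e^{\eta_0}$, and put
$$N=1(R<\infty)\frac{D}{1-e^{-D}},\qquad Q=\Lambda_0(R^*)e^{\eta_0},\qquad s=N-Q .$$
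Here $N$ is the expected latent count given the data, and $s$ is the score for the linear predictor. Three moments will matter:
$$w_o=E(s^2),\qquad w_c=E(N)=E(Q),\qquad w_x=E(sN).$$
The first two are the observed and complete-data informations for the linear predictor. Thus $1-w_o/w_c$ is the fraction of missing information.

For a bounded function $u$ of the data, let $C[u]=E(u\,W\otimes W)$. Put $C=C[1]$ and $\|v\|_\gamma^2=\langle v,C_\gamma v\rangle$, so that $\|v\|_0^2=E\eta_v^2$.

The efficient score $S\in\mathbb H$ is defined by letting $\langle v,S\rangle$ be the residual of $s\eta_v$ after projection on the scores for $\Lambda$. The efficient information is $I=E(S\otimes S)$. We use the loss
$$\mathcal L(\gamma)=\tfrac12\langle\hat\theta_\gamma-\theta_0,I(\hat\theta_\gamma-\theta_0)\rangle .$$
This is the quadratic form of the profile Kullback–Leibler divergence. By Lemma 1 it is within constant factors of the prediction error $\|\hat\theta_\gamma-\theta_0\|_0^2$.

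With the bias vector $B=-2\gamma I_\gamma^{-1}\Pi\theta_0$, define
$$\mathcal B=\tfrac12\langle B,IB\rangle,\quad \mathcal V=\frac{\operatorname{tr}\{(I_\gamma^{-1}I)^2\}}{2n},\quad \mathcal R=\mathcal B+\mathcal V,\quad \mathrm{df}=\operatorname{tr}(I_\gamma^{-1}I).$$
All of these are functions of $\gamma$.

### 4.2 Regularity Conditions

Fix $0<a<\tau$. Let $\mu$ be Lebesgue measure on $(a,\tau)$ plus unit masses at $a$ and $\tau$. Write $\|h\|_\mu$ for the $L_2(\mu)$ norm, and $\|h\|_{BV}$ for the sum of the supremum norm and the total variation. The letters $c$ and $K$ denote positive constants that may change between occurrences.

**Condition 1.** We have $\theta_0\in\mathbb H$ and $\Lambda_0(a)>0$, and $\Lambda_0$ has a continuous positive derivative on $[a,\tau]$.

**Condition 2.** The norm $\|W\|$ is bounded, $\operatorname{var}(\eta_v)\ge cE\eta_v^2$ for all $v$, and $E\eta_v^2>0$ for all nonzero $v\in\ker\Pi$.

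**Condition 3.** There is at least one examination, all examinations lie in $[a,\tau]$, and consecutive ones are at least $c_0>0$ apart. Given $W$, the times $U_1$ and $U_M$ have $\mu$-densities $\pi_1$ and $\pi_2$. The conditional mean measure of the pairs $(U_k,U_{k+1})$, $1\le k<M$, has a $\mu\otimes\mu$-density $\pi_{12}$ that vanishes at distances below $c_0$. Uniformly in $W$, $u$ and $t$, the functions $\pi_1$, $\pi_2$, $\pi_{12}(u,\cdot)$ and $\pi_{12}(\cdot,t)$ have bounded $BV$ norms, and
$$\pi_1(t)+\int\pi_{12}(u,t)\,d\mu(u)\ge c .$$

**Condition 4.** The eigenvalues of $C$ satisfy $\nu_j\asymp j^{-b}$ for some $b\ge3$. With $d_\gamma=\gamma^{-1/b}$, almost surely $\langle W,C_\gamma^{-1}W\rangle\le Kd_\gamma$ for $0<\gamma\le1$. The candidate penalties form a deterministic set $\Gamma_n\subset[n^{-b\sigma},n^{-2/5}]$ with at most $(\log n)^K$ points, for a fixed $\sigma\in[1/3,1/2)$.

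**Condition 5.** We have $j^b\nu_j\to\nu_*\in(0,\infty)$. For every bounded self-adjoint $A$,
$$\operatorname{var}\langle W,AW\rangle\le K\operatorname{tr}\{(AC)^2\}.$$

Condition 3 allows current status data and examination times that depend on the covariates. Xu and Sang (2026) require an atom at $\tau$. We require one at $a$ as well, which keeps $\hat\Lambda$ away from zero. In Condition 4, $d_\gamma$ is the order of the effective dimension. The bound $b\ge3$ is implied by their kernel condition and the boundedness of $Z$. Condition 5 is used only to evaluate constants.

**Example 1.** Let $\chi_j$ be the cosine basis of $L_2[0,1]$, and let $Z=\sum_{j\ge1}j^{-z/2}Y_j\chi_j$ with $z>1$. The $Y_j$ are independent, identically distributed, bounded, centred and nondegenerate. Let $X$ be bounded and independent of $Z$, with nonsingular covariance. Take the second-order Sobolev space with $J(\beta)=\int(\beta'')^2$. Then Condition 2 and the covariate parts of Conditions 4 and 5 hold with $b=z+4$. For $z=2,3$ this is the covariate design simulated by Xu and Sang (2026), without truncation of the series.

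### 4.3 Asymptotic Properties

All $o_p$ terms below are uniform over $\gamma\in\Gamma_n$. We begin with the estimator and its fitted loglikelihood.

**Theorem 1.** *Under Conditions 1–4, with probability tending to one the estimator exists for all $\gamma\in\Gamma_n$. There is a random variable $c_n$, not depending on $\gamma$, such that*
$$\mathcal L=\mathcal R\{1+o_p(1)\},\qquad -\mathbb P_nl(\hat\theta_\gamma,\hat\Lambda_\gamma)=c_n+\mathcal R-\mathrm{df}/n+o_p(\mathcal R).$$
*Moreover, $\mathcal B\le\gamma\|\theta_0\|^2$ and $\mathcal V\asymp d_\gamma/n$.*

The whole cube-root contribution of the baseline is thus absorbed in $c_n$. That each component can keep its own rate was observed for least squares by van de Geer and Muro (2015). Here we need the leading constant as well.

For the criteria, put $\mathrm D_\gamma(u,u')=\operatorname{tr}\{(C[u])_\gamma^{-1}C[u']\}$.

**Theorem 2.** *Under Conditions 1–4,*
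$$\begin{aligned}\mathrm{AIC}(\gamma)&=c_n+\mathcal R+o_p(\mathcal R),\\ \mathrm{ACV}(\gamma)&=c_n+\mathcal R-n^{-1}\{\mathrm{df}-\mathrm D_\gamma(Q,sN)\}+o_p(\mathcal R).\end{aligned}$$
*The expansion of $\mathrm{ACV}'$ is that of $\mathrm{ACV}$ with $s^2$ in place of $sN$.*

**Corollary 1.** *Under Conditions 1–4, any minimizer $\hat\gamma$ of $\mathrm{AIC}$ over $\Gamma_n$ satisfies*
$$\mathcal L(\hat\gamma)\big/\min_{\Gamma_n}\mathcal L\to1\quad\text{in probability}.$$
*If $\Gamma_n$ contains a point of order $n^{-b/(b+1)}$, then $\|\hat\theta_{\hat\gamma}-\theta_0\|_0^2=O_p(n^{-b/(b+1)})$.*

This is the minimax rate found by Qu et al. (2016) for right-censored data. It improves on the squared cube-root rate $n^{-2/3}$, and the criterion does not use $b$.

The behaviour of ACV is governed by
$$\rho=\frac{w_x}{w_c}\Big(\frac{w_c}{w_o}\Big)^{1/b},\qquad \rho^*=\frac{b+1}{2b}.$$

**Theorem 3.** *Assume Conditions 1–5. Let $\hat\gamma$ minimize $\mathrm{ACV}$ over $\Gamma_n$, and let $\underline\gamma=\min\Gamma_n$.*

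*(i) If $\rho>\rho^*$, then*
$$\frac{\mathcal L(\hat\gamma)}{\min_{\Gamma_n}\mathcal L}\le\frac{b-1}{2b\rho-b-1}+o_p(1).$$

*(ii) If $\rho<\rho^*$ and $\underline\gamma=o(n^{-b/(b+1)})$, then $\hat\gamma/\underline\gamma\to1$ in probability. Also $\mathcal L(\hat\gamma)=\mathcal V(\underline\gamma)\{1+o_p(1)\}$, which has exact order $\underline\gamma^{-1/b}/n$.*

*Both statements hold for $\mathrm{ACV}'$, with $\rho$ replaced by $\rho'=(w_o/w_c)^{1-1/b}$.*

In case (ii), the lower end of the grid determines the fit. Take Example 1 with $z=2$, and a geometric grid filling the permitted range with $\sigma$ close to $1/2$. The squared prediction error is then close to $n^{-1/2}$ under ACV, and is $O_p(n^{-6/7})$ under AIC.

The last theorem locates the two phases through simple features of the study.

**Theorem 4.** *Under Conditions 1–3, and for any $b\ge3$, we have $\rho\le\rho'<1$. Furthermore:*

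*(i) if $\operatorname{pr}(T\le U_M)\ge4/5$, then $\rho<\rho^*$;*

*(ii) if the fraction of missing information is at least $1/2$, then $\rho\le\rho'<\rho^*$;*

*(iii) if $\Lambda_0(\tau)e^{\eta_0}\le1/3$ almost surely, then $\rho>\rho^*$.*

Part (i) holds for every admissible schedule, so more frequent examinations do not rescue the rule. Its constant cannot be lowered to $0.7$. To see this, take $M=1$, $\theta_0=0$, and $\Lambda_0$ nearly equal to a constant $q$ on $[a,\tau]$. Then $\rho$ is nearly $\{q/(e^q-1)\}^{1-1/b}$. At event probability $0.7$ the ratio in braces exceeds $0.51$, so $\rho>\rho^*$ for large $b$.

Part (ii) shows that correcting the gradient alone is not enough when half the information is missing.

## 5 Discussion

The working loglikelihood leads to the correct maximizer, but the deletion step based on it understates the influence of each subject. With a growing effective dimension, this error can reverse the sign of the variance term in the criterion. Under our conditions the reversal is guaranteed in studies with many events, where one might expect tuning to be easiest.

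The simulations of Xu and Sang (2026) have an event probability of about $0.86$. Their functional covariate has only 50 components, however, and their examination law has no atoms. Our theorems therefore make no prediction about their tables, and we report no numerical study.

We have not treated time-dependent covariates, examination laws without endpoint atoms, effective dimensions of order $n^{1/2}$ or more, or the critical case $\rho=\rho^*$. Our results concern the approximation (2), and not exact leave-one-out cross-validation.

## Supplementary Material

### S.1 Preliminaries

Write $d=d_\gamma$. The notation $\xi\prec\xi'$, or $\xi=O_\prec(\xi')$, means that $|\xi|\le(\log n)^K\xi'$ for some $K$, with probability tending to one, simultaneously over $\Gamma_n$ and the other arguments indicated. Since $\Gamma_n$ has polylogarithmic size, $E\xi^2\le K\xi'^2$ implies $\xi\prec\xi'$ for deterministic $\xi'$. By Condition 2, $C_\gamma$ is an injective compact perturbation of a multiple of the identity, and hence is invertible.

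**The likelihood.** Let $g=\log\Lambda$ on $[a,\tau]$, and $\psi=(\theta,g)$. Identify a pair $\phi=(v,h)$ with the function $t\mapsto\eta_v+h(t)$. Let $\phi_O$ be the vector of its values at those of $L,R$ that lie in $[a,\tau]$.

With $F(x)=1-\exp(-e^x)$, the loglikelihood is $\log\{F(y)-F(x)\}$ at $x=\psi(L)$, $y=\psi(R)$. Here $x=-\infty$ if $L=0$, and $y=\infty$ if $R=\infty$. It is concave (Pratt, 1981), and its negative Hessian $G$ is positive definite. Indeed, with $p=F(y)-F(x)$, the off-diagonal entry of $G$ is negative and the row sums are
$$\frac{F'(x)}p\Big\{\frac{F''(x)}{F'(x)}-\frac{F'(y)-F'(x)}p\Big\},\qquad \frac{F'(y)}p\Big\{\frac{F'(y)-F'(x)}p-\frac{F''(y)}{F'(y)}\Big\}.$$
These are positive because $F''/F'$ is strictly decreasing.

Let $\dot l_\psi[\phi]$ denote the directional derivative, and use the index $0$ for the true parameter. Suppose $\Delta=\psi-\psi_0$ is uniformly small. Separation of the examinations then makes $G$ uniformly positive definite and the first three derivatives bounded. In particular,
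$$\big|\dot l_\psi[\phi]-\dot l_0[\phi]+\Delta_O^\top G_0\phi_O\big|\le K|\Delta_O|^2|\phi_O|.\tag{S1}$$

Put $\mathcal I(\phi,\phi')=P\phi_O^\top G_0\phi'_O=P\dot l_0[\phi]\dot l_0[\phi']$. Given $W$ and the examinations, each interval has probability at least $c$. Conditions 2 and 3 therefore give
$$\mathcal I(\phi,\phi)\asymp P|\phi_O|^2\asymp\int E\{\eta_v+h(t)\}^2d\mu(t)\asymp\|v\|_0^2+\|h\|_\mu^2.\tag{S2}$$

The next lemma uses an integral equation of the kind studied by Geskus and Groeneboom (1996).

**Lemma 1.** *There is a linear map $v\mapsto h_v=\langle v,H(\cdot)\rangle$ with $\|h_v\|_{BV}\le K\|v\|_0$ and $\mathcal I\{(v,-h_v),(0,h)\}=0$ for all $h\in L_2(\mu)$. Hence $\langle v,S\rangle=\dot l_0[(v,-h_v)]$ and $cC\le I\le KC$.*

*Proof.* By (S2), the projection $h_v$ exists in $L_2(\mu)$, and $\|h_v\|_\mu\le K\|v\|_0$. Writing $\mathcal I$ in terms of the densities in Condition 3 gives
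$$\mathcal I\{(v,h),(0,h')\}=\int h'(t)\Big[k_0(t)h(t)+\int k_1(t,u)h(u)\,d\mu(u)+E\{k_2(t,W)\eta_v\}\Big]d\mu(t).\tag{S3}$$
Each $k_j$ is a sum of integrals of products of these densities with uniformly Lipschitz functions. Each therefore has a uniformly bounded $BV$ norm in $t$. The diagonal entries of $G_0$ and the lower bound in Condition 3 give $k_0\ge c$. Thus
$$h_v(t)=k_0(t)^{-1}\Big[E\{k_2(t,W)\eta_v\}-\int k_1(t,u)h_v(u)\,d\mu(u)\Big]$$
defines a version with the required norm. The comparison of $I$ with $C$ follows from (S2). ∎

Below, $V$ and $V'$ stand for $L$ or $R$, and functions on $[a,\tau]$ are extended by zero.

**Lemma 2.** *Let $\xi$ be a function of one observation with values in the unit ball of a separable Hilbert space. Uniformly over intervals $A\subset[a,\tau]$ and functions $f$ of bounded variation,*
$$\text{(a)}\quad\|(\mathbb P_n-P)\xi1_A(V)\|\prec\{\mu(A)/n\}^{1/2}+n^{-1},$$
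$$\text{(b)}\quad\|(\mathbb P_n-P)\xi f(V)\|\prec n^{-1/3}\|f\|_\mu+n^{-2/3}\|f\|_{BV}.$$
*These bounds hold simultaneously for polynomially many deterministic choices of $\xi$.*

*Proof.* We use the Hilbert space Bernstein inequality (Pinelis, 1994). If $\|\xi'\|\le1$ and $x\ge1$, then with probability at least $1-2e^{-x}$,
$$\|(\mathbb P_n-P)\xi'\|\le K\{(xE\|\xi'\|^2/n)^{1/2}+x/n\}.$$
Apply it with $x=K\log n$ to the two atoms and to the intervals with endpoints on a grid of mesh $1/n$. The law of $V$ has a bounded $\mu$-density on $[a,\tau]$, so each grid cell contains $O(\log n)$ observations. Rounding the endpoints of $A$ proves (a).

For (b), partition $[a,\tau]$ into the two atoms and $\lceil n^{1/3}\rceil$ equal intervals. Subtract from $f$ its average on each block. By (a) and the Cauchy–Schwarz inequality, the block averages contribute $O_\prec(n^{-1/3}\|f\|_\mu)$.

On each block, the remainder is a signed mixture of indicators of subintervals, with total weight at most a constant times the variation of $f$ on that block. Each indicator contributes $O_\prec(n^{-2/3})$. Summing over blocks proves (b). ∎

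**Scales.** The definition of $B$ gives
$$\langle B,IB\rangle+2\gamma\|\Pi B\|^2=-2\gamma\langle\Pi B,\Pi\theta_0\rangle .$$
Hence $\|\Pi B\|\le\|\theta_0\|$ and $\mathcal B\le\gamma\|\theta_0\|^2$. Condition 4 and Lemma 1 give $2n\mathcal V\le\mathrm{df}\lesssim d$. Since $I^{1/2}I_\gamma^{-1}I^{1/2}\ge I(I+2\gamma)^{-1}$, the eigenvalue bound gives $n\mathcal V\gtrsim d$.

Define
$$\bar\gamma=\min(\gamma,n^{-1}),\qquad\bar d=d_{\bar\gamma},\qquad\epsilon^2=n^{-2/3}+\mathcal R,\qquad\zeta=\bar d^{1/2}\epsilon^2 .$$
We have $\|\cdot\|_{\bar\gamma}\le\|\cdot\|_\gamma$ and $\|B\|_{\bar\gamma}^2\lesssim\mathcal B+n^{-1}\lesssim\mathcal R$. Moreover,
$$\bar d\epsilon^2\lesssim n^{-c},\qquad\bar d/n\lesssim\epsilon^2,\qquad\zeta\lesssim n^{-c}\mathcal R^{1/2}.\tag{S4}$$
To check this, use $\bar d\le\max(d,n^{1/3})$, $n^{2/(5b)}\le d\le n^\sigma$ and $\mathcal R\lesssim\gamma+d/n$. The first bound follows from $d\gamma=d^{1-b}$, $n^{1/3}\gamma\le n^{-1/15}$ and $\sigma<1/2$. The second is immediate. For the third,
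$$\zeta/\mathcal R^{1/2}\lesssim\max(n^{-1/6},d^{-1/2})+(\bar d\mathcal R)^{1/2}.$$

Finally, let $\gamma'\in\{\gamma,\bar\gamma\}$. Suppose $W'$ and $W''$ are functions of one observation, each having norm $O(d_{\gamma'}^{1/2})$ after multiplication by $C_{\gamma'}^{-1/2}$. A second-moment calculation bounds the Hilbert–Schmidt norm:
$$\big\|C_{\gamma'}^{-1/2}\{(\mathbb P_n-P)W'\otimes W''\}C_{\gamma'}^{-1/2}\big\|_{HS}\prec d_{\gamma'}n^{-1/2}\le n^{\sigma-1/2}.\tag{S5}$$
In particular, $\mathbb P_n\eta_v^2\le2\|v\|_{\gamma'}^2$ for all $v$, with probability tending to one.

### S.2 The Profile Score

Fix a large constant $K_0$, and let
$$\Theta_n=\{\theta:\|\theta-\theta_0\|_{\bar\gamma}\le\epsilon(\log n)^{K_0}\}.$$
Write $\delta=\theta-\theta_0$, $f=g-g_0$ and $\Delta=(\delta,f)$. All bounds in this section are uniform over $\Theta_n$. With probability tending to one, some $R_i=a$ and some $L_i=\tau$. We may therefore restrict attention to real-valued $g$, and assume that $a$ and $\tau$ are among the $t_k$.

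**Lemma 3.** *The function $g\mapsto\mathbb P_nl(\theta,g)$ attains its maximum over nondecreasing functions. Every maximizer satisfies*
$$\|f\|_\mu\prec\epsilon,\qquad\|f\|_{BV}\le K,\qquad\sup|\Delta|\prec n^{-c},\qquad\mathbb P_n|\Delta_O|^2\prec\epsilon^2 .$$

*Proof.* Let $g$ be nondecreasing with $\|f\|_\mu\le1$. If $f(t)=x>0$, then $f(u)\ge x-K(u-t)$ for $u\ge t$. So either $f\ge x/2$ on an interval of length $x/(2K)$, or $f(\tau)\ge x/2$. Negative values are treated in the same way, using the atom at $a$. Hence $\sup|f|\lesssim\|f\|_\mu^{2/3}$ and $\|f\|_{BV}\le K$. Also $|\eta_\delta|\prec\bar d^{1/2}\epsilon\lesssim n^{-c}$.

Now suppose $\|f\|_\mu=r=\epsilon(\log n)^{K_1}$. Taylor's theorem and the Cauchy–Schwarz inequality give
$$\mathbb P_n\{l(\theta,g)-l(\theta,g_0)\}\le\mathbb P_n\dot l_0[(0,f)]+K\mathbb P_n\eta_\delta^2-c\,\mathbb P_n|(0,f)_O|^2 .$$
Apply Lemma 2(b) to $f$ and $f^2$, and use (S2) and (S5). The right side is at most $O_\prec(\epsilon r+\epsilon^2)-cr^2$, with logarithmic factors that do not depend on $K_1$. It is negative for large $K_1$.

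By concavity, every $g$ outside the ball of radius $r$ is worse than $g_0$. Within the ball the maximum is attained, by Helly's selection theorem. The last two bounds follow from the estimates just used. ∎

The likelihood depends only on the values $g(t_k)$. Thus some maximizer $\hat g_\theta$ is a right-continuous step function with jumps among the $t_k$. Put $\psi=(\theta,\hat g_\theta)$.

The next lemma adapts the argument behind Kiefer–Wolfowitz bounds in isotonic estimation; see Groeneboom and Jongbloed (2014).

**Lemma 4.** *Uniformly over $h$, we have $|\mathbb P_n\dot l_\psi[(0,h)]|\prec\epsilon^2\|h\|_{BV}$.*

*Proof.* Let $\Phi(t)=\mathbb P_n\dot l_\psi[(0,1_{[t,\tau]})]$. Optimality gives $\Phi\le0$, with equality at $a$ and at every jump of $\hat g_\theta$. By summation by parts, it suffices to show $\Phi\ge-O_\prec(\epsilon^2)$.

We first claim that, uniformly over intervals $A\subset(a,\tau)$ of length $u$,
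$$\mathbb P_n\dot l_\psi[(0,1_A)]=-\int_Ak_0f\,dt+O_\prec(\epsilon u+\epsilon^2).\tag{S6}$$
Use (S1), whose remainder is $O_\prec(\epsilon^2)$ by Lemma 3. By Lemma 2(a) and $n^{-1}\le\epsilon^3$,
$$\mathbb P_n\dot l_0[(0,1_A)]\prec(u/n)^{1/2}+n^{-1}\lesssim\epsilon u+\epsilon^2 .$$
By (S3), the $P$-mean of $\Delta_O^\top G_0(0,1_A)_O$ is $\int_Ak_0f\,dt+O_\prec(\epsilon u)$. Its centred empirical mean consists of two kinds of terms.

* Terms containing $\eta_\delta$ are $O_\prec\{\epsilon(\bar d/n)^{1/2}\}=O_\prec(\epsilon^2)$. This is Lemma 2(a), with $\xi$ proportional to $\bar d^{-1/2}C_{\bar\gamma}^{-1/2}W$ times an entry of $G_0$.
* Terms containing $f(V)1_A(V')$ are $O_\prec(\epsilon^2)$. For the $O(n^2)$ grid intervals $A$, absorb $1_A(V')$ into $\xi$ and apply Lemma 2(b). Rounding a general $A$ costs $O_\prec(n^{-1})$.

This proves (S6).

Fix $t>a$. Let $\mathcal J$ be the maximal interval containing $t$ on which $\hat g_\theta$ is constant, with endpoints $u_1\le u_2$. By Lemma 3, $\mathcal J$ does not contain both $a$ and $\tau$. On $\mathcal J$, the function $f$ decreases with slope at most $-c$. One of the following cases applies.

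*Case 1: $a\notin\mathcal J$, and either $f(t)\ge0$ or $\tau\in\mathcal J$.* Then $f(t)\ge-\|f\|_\mu$, because in the second alternative $f(t)\ge f(\tau)$ and $\tau$ is an atom. Take $A=[u_1,t)$. Since $\Phi(u_1)=0$, equation (S6) gives
$$\Phi(t)=-\mathbb P_n\dot l_\psi[(0,1_A)]\ge cu^2-O_\prec(\epsilon u+\epsilon^2)\ge-O_\prec(\epsilon^2).$$

*Case 2: $\tau\notin\mathcal J$, and either $f(t)\le0$ or $a\in\mathcal J$.* Now $f(t)\le\|f\|_\mu$. Take $A=[t,u_2)$. Since $\Phi(u_2)=0$, we have $\Phi(t)=\mathbb P_n\dot l_\psi[(0,1_A)]$, and the same lower bound follows. ∎

Let $\mathrm{pl}(\theta)=\sup_g\mathbb P_nl(\theta,g)$, a finite concave function. Define $\nabla(\theta)$ by $\langle\nabla(\theta),v\rangle=\mathbb P_n\dot l_\psi[(v,0)]$. Joint concavity and the optimality of $\hat g_\theta$ make $\nabla(\theta)$ a supergradient of $\mathrm{pl}$. Write $\bar S=\mathbb P_nS$.

**Lemma 5.** *Uniformly over $v$, we have $|\langle\nabla(\theta)-\bar S+I\delta,v\rangle|\prec\zeta\|v\|_{\bar\gamma}$.*

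*Proof.* Put $\phi=(v,-h_v)$, so that $|\phi_O|\lesssim\bar d^{1/2}\|v\|_{\bar\gamma}$. Lemmas 1, 3 and 4, together with (S1), give
$$\langle\nabla(\theta),v\rangle=\langle\bar S,v\rangle-\mathbb P_n\Delta_O^\top G_0\phi_O+O_\prec(\zeta\|v\|_{\bar\gamma}).$$
By the orthogonality in Lemma 1, $P\Delta_O^\top G_0\phi_O=\langle\delta,Iv\rangle$.

In the centred part, the terms containing $f$ are $O_\prec(\zeta\|v\|_{\bar\gamma})$. This is Lemma 2(b), with $\xi$ proportional to $\bar d^{-1/2}C_{\bar\gamma}^{-1/2}\{W-H(V')\}$ times an entry of $G_0$. The terms containing $\eta_\delta$ are $O_\prec(\epsilon\bar dn^{-1/2}\|v\|_{\bar\gamma})$ by (S5). By (S4), this is also $O_\prec(\zeta\|v\|_{\bar\gamma})$. ∎

### S.3 Proof of Theorem 1

The bounds on $\mathcal B$ and $\mathcal V$ were proved in Section S.1. Let $\theta^*=\theta_0+B+I_\gamma^{-1}\bar S$. A second-moment calculation gives
$$\|I_\gamma^{-1}\bar S\|_\gamma\asymp\|C_\gamma^{-1/2}\bar S\|\prec(d/n)^{1/2}.$$
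Hence $\|\theta^*-\theta_0\|_{\bar\gamma}\prec\mathcal R^{1/2}$. Choose $K_0$ so that $\theta^*$ lies within half the radius of $\Theta_n$, with probability tending to one.

By Lemma 5, the concave function $\mathrm{pl}(\theta)-\gamma\|\Pi\theta\|^2$ has a supergradient equal to $-I_\gamma(\theta-\theta^*)$ plus an error. The inner product of this error with $v$ is $O_\prec(\zeta\|v\|_\gamma)$.

Consider the sphere $\|\theta-\theta^*\|_\gamma=\zeta(\log n)^{K_2}$, which lies in $\Theta_n$ by (S4). For large $K_2$, the supergradient has negative inner product with $\theta-\theta^*$ everywhere on it. The function therefore decreases along every ray beyond the sphere. Being concave and continuous, it attains its maximum on the enclosed ball. Thus the estimator exists, and
$$\|\hat\theta-\theta^*\|_\gamma\prec\zeta .\tag{S7}$$

Put $\hat\delta=\hat\theta-\theta_0$, so that $\|\hat\delta\|_{\bar\gamma}\prec\mathcal R^{1/2}$. Integrating the supergradient along the segment from $\theta_0$ to $\hat\theta$ gives
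$$\mathrm{pl}(\hat\theta)-\mathrm{pl}(\theta_0)=\langle\bar S,\hat\delta\rangle-\mathcal L+O_\prec(\zeta\mathcal R^{1/2}).\tag{S8}$$
By (S4) and (S7), replacing $\hat\theta$ by $\theta^*$ changes each of $\langle\bar S,\hat\delta\rangle$ and $\mathcal L$ by $o_p(\mathcal R)$.

The cross terms $\langle\bar S,B\rangle$ and $\langle IB,I_\gamma^{-1}\bar S\rangle$ have mean zero and variance at most $2\mathcal B/n\lesssim\mathcal R^2/d$. For $A=I_\gamma^{-1}$ or $A=I_\gamma^{-1}II_\gamma^{-1}$, the quadratic form $\langle\bar S,A\bar S\rangle$ has mean $\operatorname{tr}(AI)/n$. Its variance is at most
$$2n^{-2}\operatorname{tr}\{(AI)^2\}+n^{-3}E\langle S,AS\rangle^2\lesssim d/n^2\lesssim\mathcal R^2/d .$$
Since $d\ge n^{2/(5b)}$, all these fluctuations are $o_p(\mathcal R)$. Thus $\mathcal L=\mathcal R+o_p(\mathcal R)$ and $\langle\bar S,\hat\delta\rangle=\mathrm{df}/n+o_p(\mathcal R)$. Equation (S8) completes the proof, with $c_n=-\mathrm{pl}(\theta_0)$. ∎

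### S.4 Proofs of Theorem 2 and Corollary 1

Write $A^\circ=C_\gamma^{-1/2}AC_\gamma^{-1/2}$ for operators and $x^\circ=C_\gamma^{-1/2}x$ for vectors. Suppose $|u|\le y$ and $A=\mathbb P_n(uW\otimes W)$ or $A=C[u]$. Then $A^\circ$ has operator norm $O(y)$ and trace norm $O(yd)$, so
$$\|A^\circ\|_{HS}\lesssim yd^{1/2}.\tag{S9}$$

**Lemma 6.** *Let $u,u'$ be bounded functions of the data with $C[u]\ge cC$. Suppose that the self-adjoint operator $\hat A$ satisfies $\hat A_\gamma\ge cC_\gamma$ and $\|(\hat A-C[u])^\circ\|_{HS}=o_p(d^{1/2})$. Suppose also that $\max_i|\hat u_i'-u_i'|=o_p(1)$. Then*
$$\mathbb P_n\hat u'\langle W,\hat A_\gamma^{-1}W\rangle=\mathrm D_\gamma(u,u')+o_p(d).$$

*Proof.* Replacing $\hat u'$ by $u'$ costs $o_p(d)$, by Condition 4. The expression is then $\operatorname{tr}\{\hat A_\gamma^{-1}\mathbb P_n(u'W\otimes W)\}$. By the resolvent identity and (S9), replacing $\hat A$ by $C[u]$ costs $o_p(d^{1/2})\,O(d^{1/2})$. Replacing $\mathbb P_n$ by $P$ then costs $O_\prec(dn^{-1/2})$. ∎

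Let $\hat N_i=\sum_k\hat P_{ik}$ and $\hat Q_i=\sum_k\hat\lambda_kr_{ik}$. By Lemma 3, the variables $\hat N_i,\hat Q_i,\hat s_i$ differ from $N_i,Q_i,s_i$ by $O_\prec(n^{-c})$, uniformly in $i$. Also $e^{\hat\eta_i}$, $\hat\Lambda(a)$, $\hat\Lambda(\tau)$ and the finite $\hat D_i$ are bounded above and away from zero.

Since $\operatorname{pr}(L=\tau)>0$, we have $\min_k\sum_ir_{ik}\ge cn$. Therefore $|\langle v,\bar W_k\rangle|\le K\mathbb P_n|\eta_v|\le K\|v\|_\gamma$, that is, $\|\bar W_k^\circ\|\le K$.

**The working Hessian.** We have
$$\tilde I=\mathbb P_n(\hat QW\otimes W)-\sum_k\hat\lambda_k\Big(n^{-1}\sum_ir_{ik}\Big)\bar W_k\otimes\bar W_k .$$
The subtracted operator is positive, and its image under $\circ$ has bounded trace. By (S5) and (S9), $\|(\tilde I-C[Q])^\circ\|_{HS}=o_p(d^{1/2})$.

Every subject is at risk at $t_1=a$. The term $k=1$ in the definition of $\tilde I$ thus shows that $\langle v,\tilde Iv\rangle$ is at least $c$ times the empirical variance of $\eta_v$. That variance equals $\operatorname{var}(\eta_v)+o_p(1)\|v\|_\gamma^2$ uniformly in $v$, by (S5) and $\|(\mathbb P_n-P)W^\circ\|\prec(d/n)^{1/2}$. Condition 2 gives $\tilde I_\gamma\ge cC_\gamma$.

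**The deletion step.** The vectors $(\Xi_i-\hat N_iW_i)^\circ$ and $(\Sigma_i-\hat s_iW_i)^\circ$ have bounded norms. Hence $\langle W_i,\delta_i\rangle$ and $\langle\bar W_k,\delta_i\rangle$ are $O(d/n)$. By (2), uniformly in $i$ and $k$,
$$\hat\lambda_k^{(-i)}=\hat\lambda_k\{1-\langle\bar W_k,\delta_i\rangle+O(n^{-1})\}.$$
Expand $l_i$ as a smooth function of the subject's cumulative hazards at $L_i$ and $R_i$. Using (1) and $d^2\le n$, we obtain
$$l_i(\hat\theta^{(-i)},\hat\Lambda^{(-i)})-l_i(\hat\theta,\hat\Lambda)=\langle\Sigma_i,\delta_i\rangle+O(n^{-1}).$$
It follows that
$$\begin{aligned}n\{\mathrm{ACV}+\mathbb P_nl(\hat\theta,\hat\Lambda)\}&=\mathbb P_n\langle\Sigma,\tilde I_\gamma^{-1}\Xi\rangle+O(1)\\&=\mathbb P_n\hat s\hat N\langle W,\tilde I_\gamma^{-1}W\rangle+O(d^{1/2})=\mathrm D_\gamma(Q,sN)+o_p(d),\end{aligned}$$
where the last step is Lemma 6. For $\mathrm{ACV}'$, the same calculation has $\hat s^2$ in place of $\hat s\hat N$. Theorem 1 now gives both expansions.

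**The corrected criterion.** By Lemma 1, $\langle v,(C[s^2]-I)v\rangle=P\dot l_0[(0,h_v)]^2$. The right side is $E\langle v,m\rangle^2$, where $m$ is a bounded linear combination of $H(L)$ and $H(R)$, so that $\|m^\circ\|\le K$. Consequently,
$$(C[s^2]-I)^\circ\ \text{is positive with bounded trace},\qquad\mathrm{df}=\mathrm D_\gamma(s^2,s^2)+O(1).\tag{S10}$$
By (S5) and the bounds leading to (S9), the operator $(\hat C-C[s^2])^\circ$ has operator norm $o_p(1)$ and Hilbert–Schmidt norm $o_p(d^{1/2})$. Lemma 6 gives $\operatorname{tr}(\hat C_\gamma^{-1}\hat C)=\mathrm{df}+o_p(d)$. This proves Theorem 2.

For the corollary, $\mathrm{AIC}-c_n=\mathcal L\{1+o_p(1)\}$ uniformly, which gives the loss ratio. The rate follows from $\mathcal R\lesssim\gamma+d/n$. ∎

### S.5 Proof of Theorem 3

For bounded $u$ and self-adjoint $A$, Condition 5 gives
$$\big|\operatorname{tr}[A\{C[u]-(Eu)C\}]\big|=|\operatorname{cov}(u,\langle W,AW\rangle)|\le K[\operatorname{tr}\{(AC)^2\}]^{1/2}.\tag{S11}$$
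Taking $A=C_\gamma^{-1/2}A'C_\gamma^{-1/2}$ with $\|A'\|_{HS}\le1$ shows that $\|\{C[u]-(Eu)C\}^\circ\|_{HS}\le K$.

Suppose $C[u]\ge cC$, and put $x=Eu$. Replace $C[u]$ by $xC$ using the resolvent identity and (S9), and then apply (S11) to $u'$. This gives
$$\mathrm D_\gamma(u,u')=(Eu')\operatorname{tr}\{(xC+2\gamma\Pi)^{-1}C\}+O(d^{1/2}).$$
By (S10), we also have $\|(I-w_oC)^\circ\|_{HS}\le K$. Replacing $I$ by $w_oC$ therefore changes $2n\mathcal V$ by $O(d^{1/2})$.

Replacing $\Pi$ by the identity changes $C^{1/2}(xC+2\gamma\Pi)^{-1}C^{1/2}$ by an operator of bounded rank and norm. It therefore changes these traces by $O(1)$. As $\gamma\to0$, for $k=1,2$,
$$\sum_j\Big(\frac{x\nu_j}{x\nu_j+2\gamma}\Big)^k\sim\Big(\frac{x\nu_*}{2\gamma}\Big)^{1/b}\int_0^\infty\frac{dy}{(1+y^b)^k}.$$
The integral for $k=2$ is $1-1/b$ times the integral for $k=1$. Uniformly over $\Gamma_n$, we conclude that $\mathrm{df}$ is asymptotic to a positive multiple of $\gamma^{-1/b}$, and that
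$$\frac{2n\mathcal V}{\mathrm{df}}\to1-\frac1b,\qquad\frac{\mathrm D_\gamma(Q,sN)}{\mathrm{df}}\to\rho,\qquad\frac{\mathrm D_\gamma(Q,s^2)}{\mathrm{df}}\to\rho'.$$
Theorem 2 becomes
$$\mathrm{ACV}(\gamma)=c_n+\mathcal B+\kappa\mathcal V+o_p(\mathcal B+\mathcal V),\qquad\kappa=\frac{2b\rho-b-1}{b-1}.\tag{S12}$$
Here $\kappa<1$ by Theorem 4, whose proof is independent of this one.

If $\rho>\rho^*$, then $\kappa>0$ and $\kappa\mathcal R\le\mathcal B+\kappa\mathcal V\le\mathcal R$. Part (i) follows from (S12) and Theorem 1.

If $\rho<\rho^*$, then $\kappa<0$. The assumption on $\underline\gamma$ gives $\mathcal B(\underline\gamma)=o\{\mathcal V(\underline\gamma)\}$. Use (S12) in the inequality $\mathrm{ACV}(\hat\gamma)\le\mathrm{ACV}(\underline\gamma)$, and discard the nonnegative bias term at $\hat\gamma$. This yields
$$\mathcal V(\hat\gamma)\ge\{1-o_p(1)\}\mathcal V(\underline\gamma).$$
Since $n\mathcal V$ is asymptotic to a multiple of $\gamma^{-1/b}$, we obtain $\hat\gamma/\underline\gamma\to1$. Then $\mathcal B(\hat\gamma)\lesssim\hat\gamma=o_p\{\mathcal V(\underline\gamma)\}$, and Theorem 1 gives the stated loss. The proof for $\mathrm{ACV}'$ is identical. ∎

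### S.6 Proof of Theorem 4

Condition on $W$ and the examinations. Put $q_k=\Lambda_0(U_k)e^{\eta_0}$, with $q_0=0$, and $D_k=q_{k+1}-q_k$. For $k<M$, interval $k$ has probability $p_k=e^{-q_k}(1-e^{-D_k})$. On this interval, $N$ and $s$ take the values
$$N_k=\frac{D_k}{1-e^{-D_k}},\qquad s_k=\frac{D_k}{e^{D_k}-1}-q_k .$$
The last interval has probability $e^{-q_M}$, with $N=0$ and $s=-q_M$. On every interval, $s_k=1-E(\mathsf E\mid q_k<\mathsf E\le q_{k+1})$ for a unit exponential variable $\mathsf E$.

Thus $s$ has conditional mean zero and decreases in $k$, while $Q$ is nondecreasing in $k$. Chebyshev's association inequality gives $w_x-w_o=E(sQ)\le0$, and hence $\rho\le\rho'$. Adding the Fisher informations of the successive binary examinations gives
$$w_o=E\sum_{k<M}e^{-q_k}\frac{D_k^2}{e^{D_k}-1}<E\sum_{k<M}e^{-q_k}D_k=w_c .$$
So $\rho'<1$.

Since $2^{1/b}<1+1/b$, we have $2^{-(1-1/b)}<\rho^*$. This proves (ii).

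For (iii), $s>2/3$ whenever $N>0$. Hence $\rho\ge w_x/w_c>2/3\ge\rho^*$.

For (i), note that $w_x\le w_o$ implies $\rho\le\{(w_x)_+/w_c\}^{1-1/b}$. It therefore suffices to prove $w_x\le w_c/2$. The conditional mean of $N(s-1/2)$ is
$$\sum_{k<M}p_k(s_k-\tfrac12)+\sum_{k<M}p_k(N_k-1)(s_k-\tfrac12).\tag{S13}$$

Because $s$ has mean zero, the first sum equals $\varphi(e^{-q_M})$, where
$$\varphi(x)=-x\log x-(1-x)/2 .$$
This function is concave, and is increasing on $(0,1/5]$. Also $Ee^{-q_M}=\operatorname{pr}(T>U_M)\le1/5$. By Jensen's inequality, the first sum has expectation at most $\varphi(1/5)<-0.078$.

For the second sum, we have
$$0\le p_k(N_k-1)=e^{-q_k}(D_k-1+e^{-D_k})\le D_k^2/2 .$$
Write $s_k-\tfrac12=y_k-u(D_k)$, where $y_k=\tfrac12-q_k$ and $u(x)=1-x/(e^x-1)$. The function $u$ is increasing, and $u(x)\ge x/2-x^2/12\ge3x/8$ for $x\le3/2$. In particular, $u(x)>1/2$ for $x\ge3/2$, so terms with $D_k\ge3/2$ are negative. The $k$th term is therefore at most $\tfrac12D_k^2(y_k-3D_k/8)_+$.

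We claim that, for all $x\ge0$ and real $y$,
$$\tfrac12x^2(y-3x/8)_+\le\tfrac{128}{243}\{y_+^3-(y-x)_+^3\}.$$
This is trivial for $y\le0$, and otherwise we may scale to $y=1$. The left side then has maximum $128/243$, attained at $x=16/9$, which settles $x\ge1$. For $x\le1$, the left side is at most $x/2$, while $1-(1-x)^3\ge x$. The claim follows.

Since $y_{k+1}=y_k-D_k$ and $y_0=1/2$, these bounds telescope. The second sum in (S13) is at most $16/243<0.066$. Hence
$$w_x-w_c/2<-0.078+0.066<0 .\qquad∎$$

### S.7 Verification of Example 1

Let $\beta_j$ and $\beta_j''$ be the cosine coefficients of $\beta$ and $\beta''$. Independence gives
$$E\eta_\theta^2\asymp\operatorname{var}(\eta_\theta)\asymp|\alpha|^2+\sum_jj^{-z}\beta_j^2 ,$$
which, with the boundedness of $X$ and $\|Z\|_{L_2}$, proves Condition 2. Every $\langle W,AW\rangle$ is a quadratic form in $(X,Y_1,Y_2,\dots)$. By independence and boundedness, its variance is at most a constant times the squared Hilbert–Schmidt norm of its coefficient matrix. This is the variance bound in Condition 5.

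Integration by parts gives, for $j\ge2$,
$$\pi^2(j-1)^2\beta_j=x_j-\beta_j'',\qquad x_j=\sqrt2\{(-1)^{j-1}\beta'(1)-\beta'(0)\}.$$
On the subspace of finite codimension where all $x_j$ vanish, $J(\beta)=\sum_j\pi^4(j-1)^4\beta_j^2$. The min–max principle then yields $j^b\nu_j\to\nu_*>0$ with $b=z+4$.

Finally, $x_j$ depends only on the parity of $j$. Averaging $x_j^2\lesssim j^4\beta_j^2+(\beta_j'')^2$ over the indices of each parity in $(d,4d]$ gives $\max_jx_j^2\lesssim d^{b-1}\|\theta\|_\gamma^2$. Apply the Cauchy–Schwarz inequality for $j\le d$, and the displayed identity for $j>d$:
$$\sum_jj^{-z/2}|\beta_j|\lesssim d^{1/2}\|\theta\|_0+d^{-z/2-1}\max_j|x_j|+d^{-z/2-3/2}J(\beta)^{1/2}\lesssim d^{1/2}\|\theta\|_\gamma .$$
Thus $\eta_\theta^2\lesssim d\|\theta\|_\gamma^2$ for all $\theta$, which is the leverage bound in Condition 4. ∎
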